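# On the Approximability of Incremental, Polymatroid and Weighted External Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Max Ext-Domination asks for $p$ vertices of a graph that dominate as many other vertices as possible. Aivasiliotis and Pagourtzis gave a $0.5307$-approximation algorithm for it. We strengthen their theorem in several directions.

For every integer-valued monotone submodular function $f$ with $f(\emptyset)=0$, we compute in deterministic polynomial time a single ordering of the ground set with the following property. For every $p$ with a nonnegative optimum, its first $p$ elements form a $(1-1/e)$-approximation for maximizing $f(A)-|A|$ subject to $|A|=p$. This ratio is optimal already for Max Ext-Domination, unless $\mathbf P=\mathbf{NP}$. For unweighted graphs and set systems, an ordering with ratio $1-1/e-\varepsilon$ is found in linear time for every fixed $\varepsilon>0$. As consequences, we obtain the optimal ratio for object allocation with graph externalities under arbitrary valuations, for external domination with capacities, and for external representation in elections.

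Finally, for directed graphs with vertex weights, dominator costs and a single given budget, we present a randomized polynomial time algorithm with expected ratio $0.59$.

## 1 Introduction

When influencers are placed in a network, their success is naturally measured by the number of *other* members that they reach. For a set $A$ of vertices, this number is $|N[A]|-|A|$. If the size of $A$ is prescribed, subtracting it does not change the optimal solutions. It does invalidate the usual analysis of the greedy algorithm, because the subtracted term may be as large as the optimum. Aivasiliotis and Pagourtzis [2] named this problem Max Ext-Domination and approximated it within $(6e-5)/(6e+5)\approx0.5307$. This improved the ratio $(e-1)/(e+1)\approx0.462$ of Fotakis, Gourvès, Kasouridis and Pagourtzis [8].

That theorem concerns one known budget, dominators of unlimited capacity, and vertices of equal weight and cost. Each of these restrictions excludes natural applications. For example, the problem originates in the placement of valued objects on a graph [8], and a single budget captures only the case of two distinct values. Arbitrary values call for nested solutions that are good for all budgets together.

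We ask how much of the guarantee survives when these restrictions are removed. It turns out that the first two can be dropped while the ratio is raised to the optimal $1-1/e$. For a single budget, the third can be dropped while the ratio is raised to $0.59$.

### 1.1 Our contribution

Our main result, Theorem 1, concerns the objective $f(A)-|A|$, where $f$ is any polymatroid function, that is, a normalized, integer-valued, monotone submodular function. We compute one ordering whose prefixes are $(1-1/e)$-approximate for all budgets with a nonnegative optimum. In graphs the optimum is always nonnegative, and the ratio cannot be improved even for a single budget unless $\mathbf P=\mathbf{NP}$. For explicitly given unweighted set systems, Theorem 2 achieves the same guarantee in quadratic time. It also achieves $1-1/e-\varepsilon$ in linear time for fixed $\varepsilon>0$.

We then allow vertex weights and dominator costs, in directed graphs. Here no ordering can guarantee $1-1/e$ for all budgets. For a single budget, Theorem 3 gives a randomized $0.59$-approximation by a different method, based on linear programming. We do not close the gap between $0.59$ and $1-1/e$ for this version.

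Among the applications, Theorem 4 determines the approximability of the allocation problem OPT-EXT for arbitrary valuations. The guarantee of [2] is for two values, and the general case was studied experimentally in [8]. We also obtain the ratio $1-1/e$ for dominators with capacities, and for Max Ext-Representation in both settings of [2]. In the unrestricted Rational-Candidate setting, finding any constant ratio was left open there.

The longer proofs are given in the Appendix.

### 1.2 Related work

**Submodular maximization.** For a monotone submodular objective, every prefix of the greedy ordering is $(1-1/e)$-approximate [16]. Better orderings exist if running time is ignored [5]. Our objectives are submodular but not monotone. For general nonnegative objectives of this kind, see the ratio $0.401$ of [6] and the recent ratio $2\sqrt3-3\approx0.464$ for the continuous DR-submodular problem [1]. In the value oracle model, $0.478$ is an upper bound under a cardinality constraint [17]. The known guarantee for a monotone function minus a linear one [18] loses an additive term $p/e$ in our setting.

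**Covering through packings.** The algorithmic scheme of Section 3 is not new. Athanassopoulos, Caragiannis and Kaklamanis [3] replaced the greedy phases for set cover with small sets by locally optimal packings. See also Levin and Yovel [14], and [4] for spanning star forests. Local search for set packing was analyzed by Hurkens and Schrijver [10], and for matroid matching and parity by Fujito [9] and by Lee, Sviridenko and Vondrák [13]. Lemma 2 is a bound of this known type, which we prove in the form we need. Our addition is an analysis of every prefix under the external objective, valid for polymatroids with unbounded marginal values.

**Weighted problems.** Without a budget, the undirected weighted problem is the node-weighted spanning star forest problem. Chen et al. [7] approximate it within $0.64$ by nonlinear rounding of a linear program, and we start from a similar relaxation. Our rounding uses the familiar device of random arrival times. We enforce the budget by partial enumeration and a variance bound, in the spirit of [11].

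## 2 Coverage and polymatroids under the standard objective

Graphs are loopless and may be directed. An undirected edge counts as two opposite arcs. We write $N(A)$ for the set of out-neighbors of the vertices of $A$, and $N[A]=A\cup N(A)$. For a set function $f$, let $f(S\mid A)=f(S\cup A)-f(A)$.

**Definition 1 (Polymatroid and coverage functions).** A *polymatroid function* on a finite set $Z$ is a monotone submodular function $f:2^Z\to\mathbb Z$ with $f(\emptyset)=0$. It is a *coverage function* if $f(A)=|\bigcup_{v\in A}S_v|$ for given subsets $S_v$ of a set $X$. The *size* of this set system is $L=|Z|+|X|+\sum_v|S_v|$.

Max $k$-hop Domination asks to maximize $f(A)$ subject to $|A|=p$, where $S_v$ consists of the vertices within $k$ hops of $v$, including $v$. For every fixed $k\ge1$, it admits no polynomial time approximation with a constant ratio above $1-1/e$ on undirected graphs, unless $\mathbf P=\mathbf{NP}$. This is proved in [15] for $k=1$ and in [2, Theorem 1] for general $k$.

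**Observation 1.** The same hardness holds for the objective $f(A)-p$. Indeed, if $r\le1$, then $f(A)-p\ge r(f(O)-p)$ implies $f(A)\ge rf(O)$.

## 3 Incremental external maximization

### 3.1 Problem definition

**Definition 2 (Approximate orderings).** For a polymatroid function $f$ on $Z$, let
$$ext(A)=f(A)-|A|,\qquad OPT_p=\max_{|O|=p}ext(O).$$
Given an ordering of $Z$, let $A_p$ be the set of its first $p$ elements. The ordering is *$r$-approximate* if $ext(A_p)\ge r\cdot OPT_p$ for every $p$ with $OPT_p\ge0$.

Max $k$-hop Ext-Domination is the case in which $f$ is the function of Max $k$-hop Domination and a single $p$ is given. Max Ext-Domination is the case $k=1$. In these problems $ext$ is never negative.

### 3.2 A framework based on packings

Fix $A\subsetneq Z$ and suppose that $j=\max_vf(v\mid A)$ is positive. A *packing at $A$* is a set $P\subseteq Z\setminus A$ with $f(P\mid A)=j|P|$. By submodularity, subsets of packings are packings. If $P$ is an inclusion-maximal packing, integrality gives
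$$f(v\mid A\cup P)\le j-1\qquad\text{for all }v\in Z.\tag{1}$$

**Algorithm 1.** *Input:* a polymatroid function $f$ on $Z$. *Output:* an ordering of $Z$.

1. Let $A=\emptyset$.
2. While $j=\max_vf(v\mid A)$ is positive, perform *phase $j$*: choose a maximal packing $P$ at $A$, append its elements in any order, and add them to $A$.
3. Append the remaining elements in any order. We call this phase $0$.

By (1), the phase numbers strictly decrease. Moreover, every packing $Q$ at $A$ satisfies
$$j|Q|\le f(P\cup Q\mid A)\le j|P|+(j-1)|Q|,$$
and hence
$$|Q|\le j|P|.\tag{2}$$

With arbitrary maximal packings, Algorithm 1 is the ordinary greedy algorithm. We show that improving (2) by a constant factor is enough to pay for the term $-|A|$.

**Definition 3 (Good packings).** A maximal packing $P$ at $A$ is *good* if $|Q|\le\frac{3j}4|P|$ for every packing $Q$ at $A$.

**Lemma 1.** *Let $J\ge2$ be an integer. If Algorithm 1 uses a good packing in each phase $j$ with $2\le j\le J$, its ordering is $\frac{4J}{4J+1}(1-1/e)$-approximate. If it does so in every phase $j\ge2$, its ordering is $(1-1/e)$-approximate.*

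### 3.3 Computing good packings

An *exchange* replaces one element of a packing by two elements outside it, so that the result is again a packing.

**Lemma 2.** *Let $j\ge2$, and let $P$ be a maximal packing at $A$ that admits no exchange. Then $|Q|\le\frac{j+1}2|P|$ for every packing $Q$ at $A$. In particular, $P$ is good.*

For coverage functions, one pass of exchanges suffices. The *residual set* of $v$ is $S_v\setminus\bigcup_{u\in A}S_u$. A packing corresponds to a family of pairwise disjoint residual sets of size $j$.

**Algorithm 2.** *Input:* the family $\mathcal F$ of residual sets of size $j\ge2$. *Output:* a maximal packing.

1. Compute a maximal packing $P_0\subseteq\mathcal F$, and let $U$ be its union.
2. For each $S\in P_0$, let $\mathcal F_S=\{F\in\mathcal F:|F\cap U|=|F\cap S|=1\}$.
3. Process each $S\in P_0$ once. Discard the members of $\mathcal F_S$ that meet a set inserted earlier in this step. If two remaining members are disjoint, remove $S$ and insert these two.
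4. Extend the resulting packing to a maximal one.

**Lemma 3.** *Algorithm 2 returns a good packing.*

### 3.4 A $(1-1/e)$-approximation for all budgets

In each phase of Algorithm 1, start from the empty packing and apply additions and exchanges until none is possible. Let $n=|Z|$. A search for such a move takes $O(n^3)$ evaluations of $f$. Every move enlarges the packing, so there are at most $n$ successful searches in total. There is also one unsuccessful search in each of at most $n$ phases. Lemmas 1 and 2 now give our main theorem.

**Theorem 1.** *For every polymatroid function $f$ on $n$ elements, a $(1-1/e)$-approximate ordering can be computed in deterministic polynomial time with $O(n^4)$ evaluations of $f$.*

Algorithm 2 gives faster implementations for set systems.

**Theorem 2.** *For a coverage function given by a set system of size $L$, a $(1-1/e)$-approximate ordering can be computed deterministically in time $O(L^2)$. For $0<\varepsilon<1/2$, a $(1-1/e-\varepsilon)$-approximate ordering can be computed deterministically in time $2^{O(1/\varepsilon)}L$.*

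For Max Ext-Domination we have $L=O(|V|+|E|)$. Together with Observation 1, this yields the following.

**Corollary 2.1.** *In every directed or undirected graph, one ordering, computable in polynomial time, approximates Max $k$-hop Ext-Domination within $1-1/e$ for all $p$. For fixed $k$, no larger constant is achievable in polynomial time unless $\mathbf P=\mathbf{NP}$. For $k=1$ and fixed $\varepsilon>0$, the ratio $1-1/e-\varepsilon$ is achieved for all $p$ in total time $O(|V|+|E|)$.*

## 4 Weighted Max Ext-Domination

### 4.1 Problem definition

**Definition 4 (Weighted Max Ext-Domination).** We are given a directed graph, vertex weights $w_v\ge0$, costs $c_v>0$ and a budget $B$. The goal is to maximize
$$ext_w(A)=w(N(A)\setminus A)\qquad\text{subject to } c(A)\le B.$$

With unit weights, unit costs and $B=p$, this is Max Ext-Domination. To see this, pad a set of fewer than $p$ vertices by adding undominated vertices one at a time, which never decreases its value. If all vertices become dominated, any completion to $p$ vertices is optimal.

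Theorem 1 does not extend to weights, regardless of running time.

**Observation 2.** Let $\varphi=(1+\sqrt5)/2$. Even for trees with unit costs, no constant ratio above $1/\varphi\approx0.618$ can be guaranteed for all prefixes of an ordering.

To see this, take a center of weight $1$ with $t\ge2$ neighbors of weight $\varphi/t$ each. Attach a leaf of weight $0$ to every neighbor. If the center is not first in the ordering, the ratio at $p=1$ is at most $1/\varphi$. If it is first, then $ext_w(A_t)\le\varphi$. On the other hand, one neighbor together with the leaves of the other $t-1$ neighbors achieves $1+\varphi-\varphi/t$. The resulting ratio tends to $1/\varphi$.

### 4.2 Approximation results

A *fractional solution* consists of numbers $x_u\ge0$ for the vertices and $y_{uv}$ for the arcs, such that
$$0\le y_{uv}\le x_u,\qquad x_v+z_v\le1,\qquad\text{where }z_v=\sum_uy_{uv}.$$
Here $x_u$ is the extent to which $u$ is a dominator, and $y_{uv}$ is the extent to which it dominates $v$ externally.

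Independent rounding loses the weight of too many vertices that are both dominated and selected. We therefore give each vertex two deadlines for being selected. The later one applies only while no in-neighbor has offered to dominate the vertex. The deadlines $a_u\le b_u$ are read from a row of Table 1 whose interval contains $x_u$. The last three columns of the table are used in Appendix B.1.

| interval | $a$ | $b$ | $\alpha\le$ | $\beta\ge$ | $\gamma\le$ |
|---|---|---|---|---|---|
| $[0,\,0.11]$ | 1 | 1 | 1 | 0.6321 | 0.0390 |
| $[0.11,\,0.18]$ | 0.75 | 1.64 | 0.9983 | 0.6319 | 0.0382 |
| $[0.18,\,0.24]$ | 0.65 | 1.99 | 0.9988 | 0.6315 | 0.0392 |
| $[0.24,\,0.32]$ | 0.56 | 2.34 | 0.9989 | 0.6315 | 0.0395 |
| $[0.32,\,0.45]$ | 0.44 | 2.80 | 0.9937 | 0.6347 | 0.0354 |
| $[0.45,\,1]$ | 0 | 3 | 0.9503 | 0.6389 | 0 |

*Table 1: Deadlines and the resulting bounds.*

**Algorithm 3.** *Input:* a fractional solution $(x,y)$. *Output:* a random set $A$. Time runs over $[0,3]$, and all random choices are independent.

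1. Each vertex $u$ *rings* at the points of a Poisson process of rate $x_u$.
2. Each ring of $u$ sends a *real call* to each out-neighbor $v$ with probability $y_{uv}/x_u$.
3. Each vertex $v$ also receives *dummy calls* at the points of a Poisson process of rate $1-x_v-z_v$.
4. Put $u$ in $A$ if it rings by time $a_u$, or if it rings by time $b_u$ before receiving any call.

**Lemma 4.** *For every vertex $v$, we have $\Pr[v\in A]\le x_v$ and $\Pr[v\in N(A)\setminus A]\ge0.591\,z_v$.*

The selections are dependent, since a single ring may call many vertices. For $x_u>0$, we measure this effect by the *load*
$$I_u=\frac1{x_u}\sum_vc_vx_vy_{uv}.$$
The loads satisfy
$$\sum_ux_uI_u=\sum_vc_vx_vz_v\le\sum_vc_vx_v.\tag{3}$$

**Lemma 5.** *Let $\eta>0$. Suppose that $\sum_uc_ux_u\le B$, and that $c_u+I_u\le\eta B$ whenever $x_u>0$. Then $\operatorname{Var}c(A)\le87\eta B^2$.*

After guessing the most valuable dominators of an optimal solution, we can afford to discard the vertices of large cost or load. This leads to the next theorem.

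**Theorem 3.** *There is a randomized polynomial time algorithm for Weighted Max Ext-Domination that always respects the budget and whose expected value is at least $0.59$ times the optimum.*

The guessing step makes the degree of the polynomial very large, and we have not tried to reduce it.

## 5 Applications

### 5.1 OPT-EXT with arbitrary valuations

**Definition 5 (OPT-EXT, see [8]).** We are given an undirected graph on $n$ vertices and $m\le n$ objects with values $\nu_1\ge\dots\ge\nu_m$. An allocation places the objects on distinct vertices. The *externality* of an occupied vertex is the largest value placed in its closed neighborhood, minus the value placed on the vertex itself. The goal is to maximize the total externality of the occupied vertices.

The total externality is a nonnegative combination of external domination values, one for each gap $\nu_p-\nu_{p+1}$. An approximate ordering handles all of these terms together.

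**Theorem 4.** *OPT-EXT with arbitrary valuations has a deterministic polynomial time $(1-1/e)$-approximation algorithm, which uses only the ranking of the objects. No larger constant ratio is achievable in polynomial time unless $\mathbf P=\mathbf{NP}$.*

### 5.2 Capacities and elections

In *Capacitated Max Ext-Domination*, each vertex $u$ has an integer capacity $\kappa_u\ge0$. The value of a set $A$ of $p$ dominators is the largest number of vertices outside $A$ that can be assigned to in-neighbors in $A$, with at most $\kappa_u$ assigned to each $u$.

In *Max Ext-Representation* [2], the value of a committee of $p$ candidates is the number of voters outside it who approve one of its members. In the Non-Secrecy setting, the identities of the voters are known. In the Rational-Candidate setting, ballots are anonymous, it is known which candidates vote, and these candidates approve themselves.

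**Theorem 5.** *For Capacitated Max Ext-Domination, and for Max Ext-Representation in either setting, one ordering, computable in polynomial time, achieves the ratio $1-1/e$ for all $p$. No larger constant ratio is achievable in polynomial time unless $\mathbf P=\mathbf{NP}$.*

## Appendix A. Proofs from Section 3

### A.1 Proof of Lemma 1

Fix $p\ge1$ with $OPT_p\ge0$, and let $\ell$ be the phase in which the $p$-th element is appended. If $\ell=0$, then $f(A_p)=f(Z)$ and $A_p$ is optimal. So assume that $\ell\ge1$.

Let $m_j$ be the size of the packing of phase $j$, with $m_j=0$ if that phase does not occur. Each element appended in phase $j$ increases $f$ by exactly $j$. Hence
$$ext(A_p)=(\ell-1)p+\sum_{j>\ell}(j-\ell)m_j.\tag{4}$$

**A potential function.** Let $d_s=0$ for $1\le s\le\ell$. For $s>\ell$, let
$$d_s=\begin{cases}2/3&\text{if }\ell=1,\\[2pt]1-\dfrac{\ell}{s+1/4}&\text{if }\ell\ge2.\end{cases}$$
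This sequence is nonnegative and nondecreasing. Put $\Psi(r)=\sum_{s=1}^rd_s$. We need three inequalities:
$$\tfrac34d_j+\tfrac14d_{j-1}\le1-\ell/j\qquad(j>\ell),\tag{5}$$
$$jd_j\le j-\ell+\tfrac14\qquad(j>\max\{\ell,2\}),\tag{6}$$
$$\Psi(r)+\ell-1\ge(1-1/e)(r-1)\qquad(r\ge0).\tag{7}$$

First let $\ell=1$. Then (5) is an equality for $j=2$. For $j\ge3$, both (5) and (6) follow from $2/3\le1-1/j$. Inequality (7) is trivial for $r=0$. For $r\ge1$ it follows from $\Psi(r)=\frac23(r-1)$.

Now let $\ell\ge2$. For $j>\ell$ we have $d_{j-1}\le1-\ell/(j-3/4)$, and this includes the case $j=\ell+1$. Since $\frac34(j+\frac14)+\frac14(j-\frac34)=j$, the convexity of $1/t$ gives (5). Next, $jd_j=j-\ell+\ell/(4j+1)$, which gives (6).

Inequality (7) is immediate for $r\le\ell$. For $r>\ell$, it is equivalent to
$$\sum_{s=\ell+1}^r\frac{\ell}{s+1/4}\le\frac{r-1}e.\tag{8}$$
If $\ell=2$, the summands exceed $1/e$ exactly when $s\le5$. It therefore suffices to check $r=5$, where
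$$\tfrac8{13}+\tfrac8{17}+\tfrac8{21}<1.467<4/e.$$
If $\ell\ge3$, we use $\frac1{s+1/4}\le\int_{s-1/4}^{s+3/4}\frac{dt}t$ and $\ln t\le t/e$. They bound the left side of (8) by
$$\ell\ln\frac{r+3/4}{\ell}-\ell\ln\Big(1+\frac3{4\ell}\Big)\le\frac{r+3/4}e-3\ln\frac54.$$
Here we also used that $\ell\ln(1+\frac3{4\ell})$ increases with $\ell$. Since $3\ln\frac54>0.66>\frac7{4e}$, inequality (8) follows.

**The effect of one phase.** Let $O=\{o_1,\dots,o_p\}$ be optimal, and define
$$r_i(A)=f(o_i\mid A\cup\{o_1,\dots,o_{i-1}\}),\qquad\Phi(A)=\sum_{i=1}^p\Psi(r_i(A)).$$
The numbers $r_i(A)$ are nonnegative integers. They do not increase when $A$ grows, and their sum is $f(O\mid A)$.

Consider a phase $j>\ell$ that takes $A$ to $A'$. At its start, all $r_i(A)$ are at most $j$. Their total decrease during the phase is
$$f(O\mid A)-f(O\mid A')\le f(A')-f(A)=jm_j.$$
Let $Q=\{o_i:r_i(A)=j\}$. Submodularity gives $f(Q\mid A)\ge\sum_{o_i\in Q}r_i(A)=j|Q|$, so $Q$ is a packing at $A$.

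A unit decrease of some $r_i$ from $s$ to $s-1$ lowers $\Phi$ by $d_s$. At most $|Q|$ of these unit decreases start at $j$, and the others start at $j-1$ or below. Thus
$$\Phi(A)-\Phi(A')\le|Q|(d_j-d_{j-1})+jm_jd_{j-1}.$$
If $j\le J$, then $|Q|\le\frac{3j}4m_j$, and by (5) the right side is at most $(j-\ell)m_j$. If $j>J$, then (2) and (6) bound it by $(j-\ell+\frac14)m_j$.

**Summing over the phases.** At the start of phase $\ell$, all $r_i$ are at most $\ell$, so $\Phi=0$. Together with (4), this gives
$$\Phi(\emptyset)+(\ell-1)p\le ext(A_p)+\frac14\sum_{j>\max\{J,\ell\}}m_j.$$
By (7), the left side is at least
$$(1-1/e)\sum_i(r_i(\emptyset)-1)=(1-1/e)OPT_p.$$
Each element counted by the sum $\sum_{j>\max\{J,\ell\}}m_j$ belongs to $A_p$ and increased $ext$ by at least $J$. No element of $A_p$ decreased $ext$. Hence this sum is at most $ext(A_p)/J$, and
$$(1-1/e)OPT_p\le\Big(1+\frac1{4J}\Big)ext(A_p).$$
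This is the first claim. The second follows by letting $J\to\infty$. ∎

### A.2 Proof of Lemma 2

Write $g(S)=f(S\mid A)$ and $Q=\{u_1,\dots,u_q\}$. Let
$$\delta_i=j-g(u_i\mid P\cup\{u_1,\dots,u_{i-1}\}).$$
By (1), each $\delta_i$ is a positive integer. Moreover,
$$\sum_i\delta_i=g(Q)+g(P)-g(P\cup Q)\le g(P)=j|P|.$$
For $R=\{u_i:\delta_i=1\}$, it follows that $2q-|R|\le j|P|$. So it suffices to prove that $|R|\le|P|$.

The set $R$ is disjoint from $P$, because $u_i\in P$ gives $\delta_i=j\ge2$. For every $S\subseteq R$, we have
$$g(S\mid P)=(j-1)|S|.\tag{9}$$
The lower bound follows from submodularity and the definition of $R$. The upper bound follows from (1). For $S\subseteq R$ and $Y\subseteq P$, define
$$h(S,Y)=g(S\mid P\setminus Y)-(j-1)|S|.$$

First fix $Y$. The function $h(\cdot,Y)$ is submodular and vanishes at $\emptyset$. For $u\in R\setminus S$, equation (9) gives
$$j-1=g(u\mid S\cup P)\le g(u\mid S\cup(P\setminus Y))\le j.$$
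Hence the increments of $h(\cdot,Y)$ lie in $\{0,1\}$, and it is the rank function of a matroid on $R$. Suppose that $h(R,\{v\})\ge2$ for some $v\in P$. Then some pair $\{u,u'\}\subseteq R$ has rank $2$, which means that $g(\{u,u'\}\mid P\setminus\{v\})=2j$. This is an exchange, a contradiction. Therefore $h(R,\{v\})\le1$ for all $v\in P$.

Now fix $S=R$. Since subsets of $P$ are packings,
$$h(R,Y)=g(R\cup(P\setminus Y))-j|P\setminus Y|-(j-1)|R|.$$
This function is submodular in $Y$, and it vanishes at $Y=\emptyset$ by (9). Since $R$ is a packing, we conclude that
$$|R|=h(R,P)\le\sum_{v\in P}h(R,\{v\})\le|P|.$$
Finally, $\frac{j+1}2\le\frac{3j}4$ for $j\ge2$, so $P$ is good. ∎

### A.3 Proof of Lemma 3

The two sets inserted for $S$ avoid each other, all other members of $P_0$, and all sets inserted earlier. Thus the output is a maximal packing. Let $m=|P_0|$, and let $t$ be the number of exchanges. The output has at least $m+t$ members.

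Let $Q$ be any packing. If $t\ge m/3$, then (2) applied to $P_0$ gives $|Q|\le jm\le\frac{3j}4(m+t)$.

Suppose now that $t<m/3$. Every member of $Q$ meets $U$. Let $Q_1$ consist of the members that meet $U$ in exactly one element. Then $2|Q|-|Q_1|\le|U|=jm$.

The sets removed or inserted in step 3 contain at most $(3j-2)t$ elements in total. So at most $(3j-2)t$ members of $Q_1$ meet them. Every other member of $Q_1$ lies in $\mathcal F_S$ for some $S$ that was not removed, and it was not discarded. There is at most one such member for each $S$, since two would have produced an exchange. Hence $|Q_1|\le(3j-2)t+m-t$, and
$$|Q|\le\frac{j+1}2m+\frac{3(j-1)}2t=\frac{3j}4(m+t)-\frac{j-2}4(m-3t)\le\frac{3j}4(m+t).\qquad∎$$

### A.4 Proof of Theorem 2

Apart from the searches for disjoint pairs, a phase that uses Algorithm 2 takes time $O(L)$. Note that each member of $\mathcal F$ belongs to at most one family $\mathcal F_S$.

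For the first claim, use Algorithm 2 in every phase $j\ge2$ and test all pairs. Let $n_j$ be the number of input sets of size at least $j$. The tests of phase $j$ take time $O(jn_j^2)$. We have $jn_j\le L$ and $\sum_jn_j\le L$, and there are at most $L$ phases. The total time is therefore $O(L^2)$. Lemmas 1 and 3 give the ratio.

For the second claim, let $J=\lceil1/\varepsilon\rceil$ and use Algorithm 2 only for $2\le j\le J$. By Lemmas 1 and 3, the ratio is at least $1-1/e-\varepsilon$. The other phases are those of the ordinary greedy algorithm. They take total time $O(L)$ if the sets are kept in buckets by residual size.

It remains to find a disjoint pair among $M$ sets of size $j\le J$ in time $2^{O(j)}M$. Renumber their elements within $\{1,\dots,jM\}$, list all subsets of each set, and radix sort this list. This yields, for every listed subset $T$, the number $M_T$ of sets that contain $T$. By inclusion and exclusion, the number of sets disjoint from a given set $F$ is
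$$\sum_{T\subseteq F}(-1)^{|T|}M_T.$$
If this number is positive for some $F$, one scan finds a partner for $F$. Each of the at most $J$ phases in question thus takes time $2^{O(J)}L$. ∎

## Appendix B. Proofs from Section 4

### B.1 Proof of Lemma 4

For fixed deadlines $a\le b$, define
$$\alpha(x)=\int_0^ae^{-xt}\,dt+\int_a^be^{-t}\,dt,$$
$$\beta(x)=\int_0^ae^{-t}\,dt+\int_a^be^{-(2-x)t}\,dt,$$
$$\gamma(x)=\int_0^ae^{-t}\big(1-e^{-x(a-t)}\big)\,dt.$$
For $x<1$, the last integral equals $\big(1-e^{-xa}-x(1-e^{-a})\big)/(1-x)$.

The function $\alpha$ is nonincreasing, while $\beta$ and $\gamma$ are nondecreasing. To bound them on an interval, it suffices to evaluate $\alpha$ and $\beta$ at its left endpoint and $\gamma$ at its right endpoint. These evaluations give the last three columns of Table 1. Write $\alpha_u,\beta_u,\gamma_u$ for the values at $x_u$ with deadlines $a_u,b_u$. Then
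$$\alpha_u\le1,\qquad\beta_u\ge0.631,\qquad\gamma_u\le0.04.$$

A vertex $v$ rings at rate $x_v$ and, independently, receives calls at total rate $1-x_v$. Its rings and the calls it receives are the *events at $v$*. They occur at total rate $1$. By the selection rule,
$$\Pr[v\in A]=\int_0^{a_v}x_ve^{-x_vt}\,dt+\int_{a_v}^{b_v}x_ve^{-t}\,dt=x_v\alpha_v\le x_v.$$

For an arc $uv$, let $E_{uv}$ be the following event. The first event at $v$ is a call from $u$, at some time $t$, and either $t\le a_u$, or $a_u<t\le b_u$ and $u$ has received no call before $t$. On $E_{uv}$, the vertex $u$ is selected.

Calls from $u$ to $v$ arrive at rate $y_{uv}$, independently of the past. The probability that no event occurs at $v$ before time $t$ is $e^{-t}$. The events at $v$ and the calls to $u$ together form a Poisson process of rate at most $2-x_u$. Indeed, a ring that contributes to both only lowers the rate of the union. Consequently,
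$$\Pr[E_{uv}]\ge y_{uv}\beta_u.$$
The events $E_{uv}$ are disjoint for distinct $u$, so their union has probability at least $0.631\,z_v$.

On this union, $v$ lies in $N(A)$ and is called before it rings. It can therefore be selected only by ringing no later than $a_v$. The probability that the first event at $v$ is a real call, and that $v$ then rings by time $a_v$, is
$$\int_0^{a_v}z_ve^{-t}\big(1-e^{-x_v(a_v-t)}\big)\,dt=z_v\gamma_v\le0.04\,z_v.$$
Subtracting gives $\Pr[v\in N(A)\setminus A]\ge0.591\,z_v$. ∎

### B.2 Proof of Lemma 5

We use the Poincaré inequality for Poisson processes [12, Chapter 18]. It states that if $\Pi$ is a Poisson process with finite intensity measure $\mu$, and $F$ is bounded and measurable, then
$$\operatorname{Var}F(\Pi)\le\int\mathbb E\big[(F(\Pi+\delta_\xi)-F(\Pi))^2\big]\,\mu(d\xi).$$
Here $\Pi+\delta_\xi$ denotes the process with the point $\xi$ added. In our case $F=c(A)$. The points are the dummy calls and the rings, where each ring is marked with the set of vertices that it calls.

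The rings of $u$ have total intensity $3x_u$. Add one such ring, with a random set $S$ of called vertices. This can affect the selection only of $u$ and of those vertices in $S$ that ring in $\Pi$. Let $Y$ be the total cost of the latter vertices.

The variable $Y$ is a sum of independent terms, one for each out-neighbor $v$ of $u$. The term of $v$ equals $c_v$ with probability at most $3x_vy_{uv}/x_u$, and it is zero otherwise. Every term is at most $\eta B$, because only vertices with $x_v>0$ ring. Hence $\mathbb EY\le3I_u\le3\eta B$, and
$$\mathbb EY^2\le(\mathbb EY)^2+\eta B\,\mathbb EY\le12\eta BI_u.$$
The expected squared change of $F$ is therefore at most
$$2c_u^2+2\,\mathbb EY^2\le\eta B(2c_u+24I_u).$$
Multiply by $3x_u$ and sum over $u$. By (3), the rings contribute at most $78\eta B^2$.

The dummy calls to $v$ have total intensity at most $3$. Adding one affects only $v$, and only if $v$ rings, which has probability at most $3x_v$. So the dummy calls contribute at most $\sum_v9x_vc_v^2\le9\eta B^2$. The two contributions add up to $87\eta B^2$. ∎

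### B.3 Proof of Theorem 3

Let $\varepsilon=10^{-4}$, $\eta=\varepsilon^3/700$ and $h=\lceil4/(\eta\varepsilon)\rceil$. Let $O$ be an optimal solution, and assume that its value $OPT$ is positive. We will use that $ext_w$ is subadditive. This holds because a vertex externally dominated by a union of sets is externally dominated by one of them.

**Guessing.** The algorithm tries all feasible sets of at most $h$ vertices, so we may assume that $|O|>h$. Assign every vertex of $N(O)\setminus O$ to one in-neighbor in $O$. Let $H$ consist of the $h$ members of $O$ with the largest assigned weight. Every other member of $O$ is assigned weight at most $OPT/h$.

The algorithm enumerates $H$, together with a number $\Lambda\in[OPT/h,\,2\,OPT/h]$. By subadditivity, $OPT$ lies between the value of the best feasible singleton and $|V|$ times that value. So $O(\log|V|)$ choices of $\Lambda$ suffice. The algorithm returns the best feasible set found over all guesses, and we analyze the correct guess.

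**The linear program.** Let $B'=B-c(H)>0$ and $D=N(H)\setminus H$. Delete the vertices of $H$ and all arcs entering $D$. Over the fractional solutions of the remaining graph, maximize
$$\sum_{v\in D}w_v(1-x_v)+\sum_{v\notin D\cup H}w_vz_v\tag{10}$$
subject to
$$\sum_uc_ux_u\le B',\qquad\sum_vw_vy_{uv}\le\Lambda x_u\quad\text{for all }u.$$
The set $O\setminus H$, with its assigned vertices outside $D$, gives a feasible point of value $OPT$.

**Pruning.** Take an optimal point. For every $u$ with $x_u>0$ and $c_u+I_u>\eta B'$, set $x_u$ and all $y_{uv}$ to zero. By (3), we have $\sum_ux_u(c_u+I_u)\le2B'$, so these vertices have total $x$-value at most $2/\eta$. Thus (10) decreases by at most $2\Lambda/\eta\le\varepsilon\,OPT$.

Next, multiply all variables by $1-\varepsilon$. The value of (10) is now at least $(1-\varepsilon)^2OPT$. Neither operation increases the load of a remaining vertex, so Lemma 5 applies with budget $B'$.

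**Rounding.** Run Algorithm 3 to obtain $A$. Output $H\cup A$ if $c(A)\le B'$, and the empty set otherwise. A vertex of $D$ is externally dominated by $H\cup A$ whenever it is not in $A$. Lemma 4 therefore gives
$$\mathbb E\,ext_w(H\cup A)\ge0.591(1-\varepsilon)^2OPT,\qquad\mathbb E\,c(A)\le(1-\varepsilon)B'.$$

It remains to bound the contribution of the outcomes with $c(A)>B'$. In such an outcome, $\Delta=c(A)-\mathbb E\,c(A)$ exceeds $\varepsilon B'$, and so
$$\frac{c(A)}{B'}\le1+\frac\Delta{B'}\le\frac{2\Delta^2}{(\varepsilon B')^2}.$$
Every vertex of $A$ costs at most $B'$. Hence $A$ can be partitioned into sets of cost at most $B'$, all but at most one of which cost more than $B'/2$. There are at most $2c(A)/B'+1$ such sets. These sets and $H$ are feasible, so subadditivity gives
$$ext_w(H\cup A)\le\Big(\frac{2c(A)}{B'}+2\Big)OPT\le\frac{8\Delta^2}{(\varepsilon B')^2}\,OPT.$$
By Lemma 5, these outcomes contribute at most $696\,\eta\,\varepsilon^{-2}OPT\le\varepsilon\,OPT$ to the expectation.

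The expected value of the output is thus at least
$$\big(0.591(1-\varepsilon)^2-\varepsilon\big)OPT>0.5907\,OPT.$$
Finally, the process has total intensity $O(|V|)$. By discretizing time, the set $A$ can be sampled in polynomial time within total variation distance $10^{-4}$. Every output has value between $0$ and $OPT$, so this loses at most $10^{-4}\,OPT$. ∎

## Appendix C. Proofs from Section 5

### C.1 Proof of Theorem 4

Given an allocation, let $T_p$ be the set of vertices that hold objects $1,\dots,p$. Let $e_p$ be the number of occupied vertices in $N(T_p)\setminus T_p$.

Suppose that $v$ holds object $i$, and that $i'\le i$ is the smallest index of an object in its closed neighborhood. Then $v$ is counted by $e_p$ exactly when $i'\le p<i$, and its externality is $\nu_{i'}-\nu_i$. The total externality is therefore
$$\sum_{p=1}^{m-1}(\nu_p-\nu_{p+1})\,e_p.\tag{11}$$
Every allocation satisfies $e_p\le\min\{OPT_p,\,m-p\}$, where $OPT_p$ refers to Max Ext-Domination.

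Compute the ordering of Corollary 2.1 for $k=1$. Let $q\le m$ be the smallest index with $|N[A_q]|\ge m$. Since $|N[A_{q-1}]|<m$, there is a set $Y$ of exactly $m$ vertices with
$$N[A_{q-1}]\cup A_q\subseteq Y\subseteq N[A_q].$$
Place objects $1,\dots,q$ on the first $q$ vertices of the ordering, in that order. Place the other objects arbitrarily on the rest of $Y$.

For $p<q$, all of $N[A_p]$ is occupied, so $e_p=ext(A_p)\ge(1-1/e)OPT_p$. For $p\ge q$, the set $T_p$ dominates $Y$, so $e_p=m-p$. The coefficients in (11) are nonnegative, and the guarantee follows term by term.

For hardness, take $m=n$, with $p$ objects of value $1$ and all others of value $0$. Then (11) equals $ext(T_p)$, and Observation 1 applies. ∎

### C.2 Proof of Theorem 5

By Theorem 1, it suffices to write each objective as $f(A)-|A|$, for a polymatroid function $f$ that can be evaluated in polynomial time.

**Capacities.** We may assume that $\kappa_u\le|V|$. Give each vertex $u$ one *private slot*, adjacent only to $u$, and $\kappa_u$ further slots, each adjacent to all of $N(u)$. Let $f(A)$ be the size of a maximum matching between the slots of the vertices in $A$ and the vertex set $V$. This is the rank of those slots in a transversal matroid, so $f$ is a polymatroid function.

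Suppose that a maximum matching leaves the private slot of some $u\in A$ unused. Then $u$ is matched to another slot, and it can be moved to its private one. Hence some maximum matching uses all private slots of $A$. Its remaining edges form a valid assignment of vertices outside $A$. Conversely, every valid assignment extends to a matching by adding the private slots. The value of $A$ is thus $f(A)-|A|$.

**Elections.** We use the self-approval modification of [2]. Let $S_u$ be the set of voters who approve candidate $u$. If $u$ does not vote, add to $S_u$ a new element that belongs to no other set. If $u$ votes, make sure that $u\in S_u$. This can be done directly in the Non-Secrecy setting, and it holds by assumption in the Rational-Candidate setting.

The union of these sets over a committee $C$ consists of the externally represented voters and exactly one further element for each member of $C$. So the objective is $f(C)-|C|$ for a coverage function $f$, which can be constructed in both settings.

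**Hardness.** Max Ext-Domination is a special case of each problem. For capacities, take $\kappa_u=|V|$. For elections, let every vertex be both a candidate and a voter who approves its closed neighborhood. Observation 1 completes the proof. ∎
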